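\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}

\begin{document}

\title{Approximation Schemes for 0-1 Programs with Several Knapsack Constraints Behind One Membership Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Several Knapsack Constraints Behind One Membership Oracle}
\institute{}
\maketitle

\begin{abstract}
We study 0-1 programs in which a membership oracle hides $d$ knapsack constraints at once. The oracle says whether a solution satisfies all of them, but not which one fails. We prove that, for fixed $d$, such constraints are as easy to approximate as explicit ones. For any downward-closed side constraints and any linear or monotone submodular objective, an $\alpha$-approximation for $d$ explicit knapsack constraints yields a $(1-\epsilon)\alpha$-approximation for $d$ hidden ones. The reduction is deterministic, takes polynomial time, and works for arbitrary non-negative real weights. In particular, multidimensional knapsack has a polynomial-time approximation scheme that never sees the constraint matrix. With any number of such oracles, polynomially many calls give a feasible solution and a dual bound within a factor $1-\epsilon$ of each other. This holds even though, already for $d=2$, approximately learning the feasible region takes exponentially many calls. Our bound has exponent polynomial in $d/\epsilon$, and an exponent $\Omega(d+1/\epsilon)$ is necessary.

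\keywords{Oracle-based optimization \and Multidimensional knapsack \and Approximation schemes \and Query complexity.}
\end{abstract}

\section{Introduction}

Testing whether a plan works is often easier than writing down the constraints it must satisfy. Messana, Chen, Lodi and Ceselli \cite{MCLC} model this situation by a 0-1 program with unknown knapsack constraints, each equipped with a membership oracle. Their method alternates between fitting surrogate constraints and optimizing over them. It finds good solutions in experiments, but it has no polynomial bound on the number of calls, and its dual bounds are often weak. They prove that a $(1-\epsilon)$-approximation needs $n^{\Omega(1/\epsilon)}$ calls, and they ask about matching algorithms and better dual bounds.

Their motivating application suggests a harder question. A server that receives a set of tasks has several resources, such as memory, processing power and bandwidth. One may observe that it is overloaded without learning which resource ran out. Is this single bit enough to optimize? We consider the problem
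\begin{subequations}\label{P}
\begin{align}
z^*=\max~& z(\boldsymbol x)\\
\text{s.t.}~& \sum_{j=1}^n \bar w^{\,i}_{kj}\,x_{ij}\le 1, && i\in[m],\ k\in[d],\label{hidden}\\
&\boldsymbol x\in X\subseteq\{0,1\}^{m\times n},
\end{align}
\end{subequations}
where $n\ge2$ and the weights are unknown non-negative reals. Each block $i$ has one oracle. Given any $\boldsymbol x_i\in\{0,1\}^n$, it reports whether \emph{all} $d$ constraints of that block hold. The case $d=1$ corresponds to \cite{MCLC}. The case $m=1$, $X=\{0,1\}^n$ is the $d$-dimensional knapsack problem with a hidden matrix.

The known set $X$ is non-empty and downward closed. The known objective $z$ is a maximum of non-negative linear functions (an XOS function). This includes non-negative linear functions and monotone submodular functions with $z(\boldsymbol 0)=0$. We identify 0-1 vectors with sets of items.

A \emph{surrogate} is a family of subsets of $[n]$ defined by $d$ explicit knapsack constraints. Given lists $\mathcal L_1,\dots,\mathcal L_m$ of surrogates, the \emph{surrogate problem} is
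\begin{equation}\label{SP}
\max\{z(\boldsymbol x): \boldsymbol x\in X,\ \text{each }\boldsymbol x_i\text{ belongs to some surrogate in }\mathcal L_i\}.
\end{equation}
It contains no unknown data. For $m=1$ it splits into $|\mathcal L_1|$ problems over $X$, each with $d$ explicit knapsack constraints.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2]$, and suppose a solver returns $\alpha$-approximate solutions of \eqref{SP}. There are a bound $N=n^{(d/\epsilon)^{O(1)}}$ and a deterministic algorithm that calls the solver and each oracle at most $mN$ times. It returns a feasible solution $\hat{\boldsymbol x}$ of \eqref{P} and a number $U\!B\ge z^*$ such that
\[
z(\hat{\boldsymbol x})\ge(1-\epsilon)\,\alpha\cdot U\!B .
\]
Each list has encoding length at most $N$. If $z$ is linear or $m=1$, the time spent outside the solver is polynomial in $mN$.
\end{theorem}

Taking $\alpha=1$ shows that, for fixed $d$ and $\epsilon$, polynomially many calls close the primal-dual gap to $\epsilon$, whatever $X$ is. For $m=1$, every polynomial-time approximation guarantee for explicit constraints carries over to hidden ones, up to the factor $1-\epsilon$. To our knowledge, no constant-factor guarantee with polynomially many calls was known for $d\ge2$, even for $X=\{0,1\}^n$ and linear $z$.

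Three obstacles appear when $d\ge2$. The items have no linear order by weight. Two negative answers may be caused by different constraints. Most importantly, the feasible region cannot be learned first and optimized over afterwards (Proposition \ref{prop:learn}).

We therefore learn only from solutions proposed by the solver. A proposal that is nearly feasible can be repaired. A proposal that is far from feasible is used as a measuring device. Part of it nearly fills the knapsack. Another part acts as a ruler: we weigh a few new items by finding how much of the ruler must be removed to make room for them. A constant number of additional items ensures that all these weighings concern the same constraint. Each such round learns one constraint on one of constantly many groups of items. The choices that depend on unknown data are enumerated, which is why we keep a list of surrogates.

Section \ref{sec:back} discusses earlier work and states our lower bounds. Section \ref{sec:alg} presents the algorithm, Section \ref{sec:app} applies it to specific problems, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}.

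\section{Background and Literature Review}\label{sec:back}

\subsection{Optimization with Hidden Constraints}

For well-bounded convex bodies, membership queries suffice for optimization \cite{GLS,LSV}. Those algorithms query fractional points near the boundary, which our oracles do not accept. Bei, Chen and Zhang \cite{BCZ} solve linear programs with unknown constraints when the oracle names a violated constraint. Other models hide only the capacity of a knapsack \cite{DKMS}, allow uncertain item data to be queried \cite{Sch}, or hide the objective of a fractional packing problem \cite{BBDM}. With explicit weights, $d$-dimensional knapsack has a classical approximation scheme \cite{FC}; see \cite{BKW} for recent running times. From such schemes we borrow the enumeration of the most valuable items of a solution.

The closest work is \cite{MCLC}, and our outer loop follows its alternation of surrogate optimization and oracle calls. Its lower bound shows that the exponent of $n$ must grow with $1/\epsilon$. We show that it must also grow with $d$, and that downward closure cannot be dropped.

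\begin{theorem}\label{thm:lower}
Let $m=1$ and $z(S)=|S|$.
\begin{enumerate}
\item[(a)] Let $X=\{0,1\}^n$, let $d$ divide $n$, and let $\epsilon\in(0,1)$. Any algorithm that labels a feasible solution of value at least $(1-\epsilon)z^*$ with probability at least $1/2$ needs $\frac12(n/d)^{\lceil(1-\epsilon)d\rceil}$ calls in the worst case.
\item[(b)] Let $d=1$ and let $n\ge4$ be even. For some $X$ that is not downward closed, a deterministic algorithm needs $\binom n{n/2}$ calls in the worst case to label a feasible solution of positive value.
\end{enumerate}
\end{theorem}

Part (b) is a direct use of the hard instance of \cite{MCLC}. By part (a), the lower bound of \cite{MCLC} and Theorem \ref{thm:main}, the optimal exponent for $\epsilon\le1/2$ lies between $\Omega(d+1/\epsilon)$ and $(d/\epsilon)^{O(1)}$.

\subsection{Learning from Membership Queries}

One Boolean halfspace with weights in $\{0,\dots,t\}$ can be learned exactly with $n^{O(t)}$ membership queries \cite{AAB}. That algorithm begins by sorting the variables by weight. For two constraints behind one oracle, even a rough description is out of reach.

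\begin{proposition}\label{prop:learn}
Let $d=2$ and $n=16t$. Suppose a deterministic algorithm always outputs a family $\mathcal F$ such that every feasible set $O$ contains a member of $\mathcal F$ of size at least $\frac34|O|$, and every $S\in\mathcal F$ contains a feasible set of size at least $\frac34|S|$. Then it makes at least $2^{t}$ calls on some instance.
\end{proposition}

The proof hides a random set, in the manner of \cite{GHIM}. Instead of a fixed description, we maintain one that is corrected only when a proposal exposes an error. This resembles learning with equivalence queries \cite{Ang}, with the solver supplying the counterexamples.

\section{Optimization over Lists of Surrogates}\label{sec:alg}

The core of the paper concerns a single oracle and is independent of $X$ and $z$. For a vector $u$ we write $u(S)=\sum_{j\in S}u_j$.

\begin{theorem}\label{thm:refine}
Let $1/\delta\ge25$ be an integer. Given an oracle for $d$ knapsack constraints, one can deterministically maintain a list $\mathcal L$ of surrogates with the following properties.
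\begin{enumerate}
\item[(i)] At all times, for every feasible $O$ and every $v\ge0$, some surrogate in $\mathcal L$ contains a set $O'\subseteq O$ with $v(O')\ge(1-5\delta)v(O)$.
\item[(ii)] Given a set $S^0$ in a surrogate of $\mathcal L$, a procedure \textsc{Refine} either updates $\mathcal L$ or \emph{repairs} $S^0$. A repair is an explicit distribution on feasible subsets of $S^0$ that keeps each item with probability at least $1-16\delta$.
\item[(iii)] The total number of updates is at most $n^{(d/\delta)^{O(1)}}$. The same bound holds for the encoding length of $\mathcal L$, and for the time and calls used by the initialization and by each execution of \textsc{Refine}.
\end{enumerate}
\end{theorem}

Algorithm \ref{alg} uses one such list per oracle and proves Theorem \ref{thm:main}.

\begin{algorithm}
\caption{Optimization over lists of surrogates}\label{alg}
\begin{algorithmic}[1]
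\State $\delta\gets1/\lceil25/\epsilon\rceil$; initialize $\mathcal L_1,\dots,\mathcal L_m$
\Repeat
\State Obtain a solution $\boldsymbol x$ of \eqref{SP} from the solver \Comment{Optimization}
\State $U\!B\gets z(\boldsymbol x)/(\alpha(1-5\delta))$ \Comment{Bounding}
\State Run \textsc{Refine} on $\boldsymbol x_i$ and $\mathcal L_i$ for every $i$ \Comment{Oracle calls}
\Until{every $\boldsymbol x_i$ is repaired}
\State Form $\hat{\boldsymbol x}$ by choosing one set from the support of each repair, maximizing $z$
\State \Return $\hat{\boldsymbol x}$, $U\!B$
\end{algorithmic}
\end{algorithm}

In the rest of this section we drop the block index and call the $d$ constraints \emph{rows}. We use the constants
\begin{gather*}
q=\frac d\delta,\qquad \gamma=\frac\delta q,\qquad Q=\frac1\gamma,\qquad C=\frac{10^7d^2}{\delta^3},\qquad r=\frac{1000\,Cd^2}{\gamma\delta},\\
h=d^6r^2,\qquad \mu=\frac{\gamma}{100h},\qquad L=\frac d\mu,\qquad f=\frac{4dL}\delta .
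\end{gather*}
Each of $q,Q,C,r,h,1/\mu,L,f$ is an integer bounded by a polynomial in $d/\delta$.

\subsection{Splitting, Graduating and Isolating}

We need three tools. Each shows that a useful object exists in a polynomial-size family that can be listed without knowing the weights.

A \emph{piece} of $S\subseteq[n]$ is a union of at most $d+1$ intervals of $S$ in index order. There are at most $(n+1)^{2d+2}$ pieces. The first tool, a consequence of a theorem of Stromquist and Woodall \cite{SW}, scales a set in all rows at once.

\begin{lemma}\label{lem:split}
Let $u_1,\dots,u_{d'}$ be non-negative vectors on $S$, with $d'\le d+1$, and let $t\in[0,1]$. Some piece $S'$ of $S$ satisfies, for every $k$,
\[
t\,u_k(S)\le u_k(S')\le t\,u_k(S)+2d'\max_{j\in S}u_{kj}.
\]
\end{lemma}

The second tool puts marks on a ruler, using pairwise independent hashing \cite{CW}. Fix a prime $p$ with $n<p\le2n$. A \emph{seed} is a pair $(a,a')\in\mathbb Z_p^2$. For $V\subseteq[n]$ and $s\in[0,1]$ it defines
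\[
V_s=\{j\in V:(aj+a')\bmod p<sp\}.
\]
These sets are nested, with $V_0=\emptyset$ and $V_1=V$.

\begin{lemma}\label{lem:ruler}
Given at most $d$ vectors in $[0,\beta]^V$, there is a seed such that each of these vectors $u$ satisfies
$|u(V_s)-s\,u(V)|\le\delta s\,u(V)+C\beta$ for all $s\in[0,1]$.
\end{lemma}

The third tool makes one row the binding one in all weighings. It rests on the Littlewood--Offord inequality of Erd\H os \cite{Erd}. A set function is \emph{affine} if it is a constant plus an additive function.

\begin{lemma}\label{lem:isolate}
Let $(g_k)_{k\in\mathcal K}$ be affine functions on the subsets of a finite set $P$, where $1\le|\mathcal K|\le d$. There are $G\subseteq H\subseteq P$ with $|H|\le h$, and $k\in\mathcal K$, such that
\[
g_k(G\cup A)\le g_{k'}(G\cup A)\quad\text{for all }k'\in\mathcal K\text{ and all }A\subseteq P\setminus H\text{ with }|A|\le r.
\]
\end{lemma}

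\subsection{The Surrogates}

A \emph{root} consists of
\begin{itemize}
\item a feasible set $F$ with $|F|\le f$;
\item a set $Y\subseteq[n]\setminus F$ with $|Y|\le4dL$;
\item subsets $Z$ and $R_\ell,R'_\ell$ of $Y$, for $\ell\in[Q]$, with $R_\ell\cap R'_\ell=\emptyset$.
\end{itemize}
Relative to a root, a set $S\subseteq[n]\setminus F$ \emph{fits} if $F\cup S$ is feasible. One call decides this.

For the analysis, put $w_{kj}=\bar w_{kj}/(1-\bar w_k(F))$. If the denominator is zero, put $w_{kj}=0$ when $\bar w_{kj}=0$ and $w_{kj}=2$ otherwise. Write $\|S\|=\max_kw_k(S)$ and $\|j\|=\|\{j\}\|$. Then $S$ fits exactly when $\|S\|\le1$. A set $R$ \emph{dominates} an item $j$ if $w_{kj}\le w_k(R)$ for all $k$. A \emph{layer} of a non-empty set is a subset of at most $d$ items containing a heaviest item for each row. The empty set is its own layer.

Each root keeps a \emph{level} for every item. Initially, an item $j\notin F\cup Y$ has level $Q$ if $Z\cup\{j\}$ fits, and all other items have level $0$. Items of positive level are \emph{active}. A high level means that the item is presumed light. Levels only decrease, and they do so when an item is found to outweigh a reference set $R_\ell$ or $R'_\ell$ in some row. We order the active items by increasing level, breaking ties by index.

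A \emph{node} of the root consists of
\begin{itemize}
\item a partition of the active items into at most $q$ non-empty consecutive intervals $J_1,J_2,\dots$ of this order, called \emph{cells};
\item a pointer $c_k\in[q]$ for each row $k$;
\item rational vectors $\hat w_k\ge0$ that vanish outside $J_1\cup\dots\cup J_{c_k-1}$.
\end{itemize}
Let $\ell(c)$ be the least level in $J_c$. The intended meaning is that row $k$ has been measured on the cells before $c_k$, and that cell $c_k$ is held out to be measured next. The surrogate of the node consists of the sets
\begin{equation}\label{sur}
S^0\subseteq F\cup\bigcup_{c\notin\{c_1,\dots,c_d\}}J_c\qquad\text{with}\qquad\hat w_k(S^0)\le1+13\delta\quad(k\in[d]).
\end{equation}
This is a system of $d$ knapsack constraints, since excluded items can be given a weight above the capacity. A node is \emph{initial} if all $c_k=1$ and all $\hat w_k=0$. The list $\mathcal L$ starts with all initial nodes of all roots.

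\subsection{The Refinement Procedure}

Given $S^0$, \textsc{Refine} selects any node whose surrogate contains it. Put $S=S^0\setminus F$ and $S_c=S\cap J_c$, and let $S_{<b}$ and $S_{\le b}$ denote the corresponding unions.

The procedure uses a subroutine $\textsc{Test}(B,W)$, which also depends on a cell index $b$ and a set $D\subseteq S_b$. Here $B$ is a set of active items outside $J_b$, and $W\subseteq S_b\setminus D$. Write $R=R_{\ell(b)}$ and $R'=R'_{\ell(b)}$.
\begin{enumerate}
\item[T1.] If $B\cup W\cup R\cup R'$ fits, answer \emph{yes}. If $B\cup R\cup R'$ does not fit, answer \emph{no}.
\item[T2.] Otherwise add the items of $W$ to $B$ in index order. Stop at the first set $B'$ for which $B'\cup R\cup R'$ does not fit, and let $j$ be the last item added.
\item[T3.] If $B'\cup R$ does not fit, \emph{flag} $j$. Otherwise, if $B'\cup\{j'\}$ does not fit for some $j'\in D$, flag one such $j'$. If nothing is flagged, answer \emph{no}.
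\end{enumerate}

\textsc{Refine} has three steps.

\medskip\noindent\textbf{Step 1: repair.}
Find all pieces of $S$ that fit. By linear programming, look for a distribution on them that contains each item of $S$ with probability at least $1-16\delta$. If one exists, add $S^0\cap F$ to each piece, return this repair and stop.

\medskip\noindent\textbf{Step 2: sampling.}
A \emph{setting} consists of a cell index $b$, a piece $T$ of $S_{<b}$, a set $D\subseteq S_b$ with $|D|\le d$, a piece $V$ of $S_b\setminus D$, and a seed. Let $P$ be the union of the cells $J_{c_k}$ with $c_k<b$. By \eqref{sur}, $P$ is disjoint from $S$. For every setting, every $A\subseteq P$ with $|A|\le h+r$, and every $s\in\{0,1/p,\dots,1\}$, run
\[
\textsc{Test}(T\cup A,\ V\setminus V_s).
\]
If a test flags an item, lower its level to $\ell(b)-1$. Then \emph{reset} the root, replacing all its nodes in $\mathcal L$ by its initial nodes for the new levels, and stop.

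\medskip\noindent\textbf{Step 3: fitting weights.}
Remove the selected node from $\mathcal L$. Enumerate every setting, every row $k$ with $c_k<b$, all $G\subseteq H\subseteq P$ with $|H|\le h$, every multiple $\hat y$ of $\delta\gamma/5$ in $(0,2]$, and every multiple $\hat E$ of $1/n$ in $(0,1]$.

For $A\subseteq J_{c_k}\setminus H$ with $|A|\le r$, let $s(A)$ be the least $s$ for which $\textsc{Test}(T\cup G\cup A,V\setminus V_s)$ answered yes. If all these values exist, look for $\omega\ge0$ on $J_{c_k}\setminus H$ such that
\begin{equation}\label{LP}
|\omega(A)-\hat y\,s(A)|\le2\delta\hat y\,s(A)+2\hat E\qquad\text{for all such }A.
\end{equation}
If this linear system has a solution, add a \emph{child} to $\mathcal L$. It is obtained from the selected node by setting
\begin{equation}\label{child}
\hat w_{kj}=(1+5\delta)\omega_j+5\hat E/r\qquad(j\in J_{c_k}\setminus H)
\end{equation}
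and then increasing $c_k$ by one.

\subsection{Validity of the List}

Most nodes come from wrong choices. We show that, for each feasible solution, at least one node comes from right ones. Fix a feasible set $O$ and a vector $v\ge0$ with $v(O)\le1$. They are used only in the analysis.

\begin{lemma}\label{lem:root}
There are a root with $F\subseteq O$, a partition of $O\setminus(F\cup Y)$ into possibly empty groups $O_1,\dots,O_Q$, and numbers $\mu\ge\theta_1\ge\dots\ge\theta_Q\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] We have $v(O\cap Y)\le\delta$, $v(O_\ell)\le2\gamma$ for all $\ell$, and $v_j\le1/f$ for $j\in O\setminus F$.
\item[(b)] Every initially active item has $\|j\|\le\mu$, and all items of the groups are initially active.
\item[(c)] Each of $R_\ell$ and $R'_\ell$ dominates every item of $O_\ell\cup\dots\cup O_Q$, and $\|R_\ell\cup R'_\ell\|\le2d\theta_\ell$.
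\item[(d)] Every $j\in O_1\cup\dots\cup O_{\ell-1}$ has $\|j\|\ge\theta_\ell$.
\end{enumerate}
\end{lemma}

The remaining statements refer to this root. For a cell index $b$, put $\beta=2d\theta_{\ell(b)}$. Call row $k$ \emph{fine} if $w_{kj}\le\beta$ for all $j\in S_b$. The next lemma says that a negative answer can always be attributed to a row in which the ruler has small steps.

\begin{lemma}\label{lem:test}
The level of an item of $O_\ell$ never falls below $\ell$. If $\textsc{Test}(B,W)$ answers yes, then $B\cup W$ fits. If it answers no, $D$ is a layer of $S_b$, and $\|B\|\le1-\beta$, then $w_k(B\cup W)>1-\beta$ for some fine row $k$.
\end{lemma}

A node of this root is \emph{accurate} if $v(O\cap J_c)\le2/q$ for every cell and, for all $k$, all $c<c_k$ and all $A\subseteq J_c$,
\begin{equation}\label{acc}
w_k(A)-\gamma\ \le\ \hat w_k(A)\ \le\ (1+11\delta)\,w_k(A)+\frac\delta d\,\theta_{\ell(c+1)}|A|+\gamma .
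\end{equation}
The cell $J_{c+1}$ exists here, because a pointer advances only when it is smaller than some cell index $b$.

\begin{lemma}\label{lem:cover}
At the start, and after every reset of the root, one of its initial nodes is accurate. The surrogate of an accurate node contains a set $O'\subseteq O$ with $v(O\setminus O')\le5\delta$.
\end{lemma}

\begin{lemma}\label{lem:progress}
If \textsc{Refine} selects an accurate node and reaches Step 3, then it creates an accurate child.
\end{lemma}

\section{Consequences for Specific Problems}\label{sec:app}

In this section $d$ and $\epsilon$ are fixed. Randomized solvers are repeated to make their failure probability negligible.

\medskip\noindent\textbf{Multidimensional Knapsack.}
Theorem \ref{thm:main} with the solver of \cite{FC} gives a deterministic polynomial-time $(1-\epsilon)$-approximation for $d$-dimensional knapsack from one membership oracle. No capacity is exceeded.

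\medskip\noindent\textbf{Matroids and Matchings with Hidden Budgets.}
With $d$ explicit budgets, there is an approximation scheme for maximum-value independent sets of a matroid \cite{GZ}. There are randomized schemes for matchings and for matroid intersection \cite{CVZ}. By Theorem \ref{thm:main}, all three problems keep their schemes when the budgets are hidden behind one oracle.

\medskip\noindent\textbf{Submodular Objectives.}
With the solver of \cite{KST}, we obtain a randomized polynomial-time $(1-1/e-\epsilon)$-approximation for maximizing a monotone submodular function under $d$ hidden knapsack constraints.

\medskip\noindent\textbf{Generalized Assignment with Several Resources.}
Suppose tasks are assigned to any number of servers, each with $d$ hidden resources and one overload signal. Fleischer et al.\ \cite{FGMS} turn an approximation scheme for packing one server into a randomized $(1-1/e-\epsilon)$-approximation for the assignment problem. Our knapsack scheme supplies that subroutine, so this ratio is attained in polynomial time. If \eqref{SP} is solved exactly, Theorem \ref{thm:main} gives a certified ratio $1-\epsilon$ with polynomially many calls.

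\section{Conclusions}\label{sec:concl}

A fixed number of knapsack constraints can be hidden behind one yes/no oracle with an arbitrarily small loss in approximation ratio and polynomial overhead. The same calls certify a dual bound. Interaction with the optimizer is essential to our method, since the feasible region itself cannot be learned.

The result has two limitations. First, its exponent is a large polynomial in $d/\epsilon$. The algorithm is therefore not practical, and we have not determined the optimal exponent. Second, we query sub-solutions that need not extend to members of $X$, whereas \cite{MCLC} queries only projections of $X$. The two conventions agree for knapsack and generalized assignment. We do not know whether the restricted queries suffice for every downward-closed $X$ when $d\ge2$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{The Three Tools}

\begin{proof}[Lemma \ref{lem:split}]
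The theorem of \cite{SW} states the following. Given $d'$ non-atomic probability measures on an interval and $t\in[0,1]$, some union of at most $d'$ subintervals has measure $t$ under each of them.

Represent the items of $S$ by consecutive unit segments, and give the segment of $j$ density $u_{kj}$ in measure $k$. Discard zero measures, normalize the others and apply the theorem. Let $S'$ contain the items whose segments meet the resulting set in positive length. Then $S'$ is a piece. At most $2d'$ of its segments are only partly covered, which gives both inequalities. \qed
\end{proof}

\begin{proof}[Lemma \ref{lem:ruler}]
We may discard zero vectors and scale so that $\beta=1$. Under a uniform seed, the hash values of distinct items are uniform and pairwise independent. Since $u(V)\le n<p$, the mean of $u(V_s)$ lies in $[s\,u(V),\,s\,u(V)+1]$. Its variance is at most its mean.

For integers $e\ge0$ put $s_e=\min\{1,e^4/u(V)\}$. For $e\ge1$, Chebyshev's inequality shows that $u(V_{s_e})$ deviates from its mean by at least $2\sqrt d\,e^3$ with probability at most $2e^4/(4de^6)=1/(2de^2)$. The sum over all $e$ and all vectors is at most $\pi^2/12<1$. So some seed gives
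\[
|u(V_{s_e})-s_eu(V)|\le3\sqrt d\,e^3
\]
for all $e\ge0$ and all the vectors.

Given $s$, put $y=s\,u(V)$ and choose $e\ge1$ with $(e-1)^4\le y<e^4$. Then $s_{e-1}\le s\le s_e$, and monotonicity gives
\[
|u(V_s)-y|\le3\sqrt d\,e^3+4e^3\le56\sqrt d\,\max\{1,y\}^{3/4}.
\]
If $y\ge(56\sqrt d/\delta)^4$, this is at most $\delta y$. Otherwise it is at most $56^4d^2/\delta^3\le C$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lem:isolate}]
Let $\nu=d^4r^2$. If $|P|\le\nu$, take $H=P$, $G=\emptyset$, and $k$ minimizing $g_k(\emptyset)$.

Otherwise, for each pair $\{k,k'\}$, put into $H$ the $\nu$ items whose coefficients in $g_k-g_{k'}$ are largest in absolute value. Let $\Delta_{kk'}$ be the least of these absolute values. Then $|H|\le d^2\nu=h$, and an item outside $H$ changes $g_k-g_{k'}$ by at most $\Delta_{kk'}$.

Erd\H os's inequality \cite{Erd} concerns $\nu$ reals of absolute value at least $\Delta>0$. It states that a uniformly random subset sum lies in a given half-open interval of length $\Delta$ with probability at most $2^{-\nu}\binom\nu{\lfloor\nu/2\rfloor}\le\nu^{-1/2}$. Choose $G\subseteq H$ uniformly. For a pair with $\Delta_{kk'}>0$, condition on the choices outside its $\nu$ items to obtain
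\[
\Pr\big[\,|g_k(G)-g_{k'}(G)|<r\Delta_{kk'}\big]\le2r/\sqrt\nu=2/d^2.
\]
There are fewer than $d^2/2$ pairs. Hence some $G$ satisfies $|g_k(G)-g_{k'}(G)|\ge r\Delta_{kk'}$ for all pairs, including those with $\Delta_{kk'}=0$. Let $k$ minimize $g_k(G)$. Adding at most $r$ items from outside $H$ cannot make any difference $g_{k'}-g_k$ negative. \qed
\end{proof}

\subsection{Accurate Nodes}

\begin{proof}[Lemma \ref{lem:root}]
Let $F$ contain the $f$ most valuable items of $O$, or all of $O$ if $|O|<f$. Then $v_j\le1/f$ on $O\setminus F$.

We first construct $Z$. Remove $L$ successive layers $\Lambda_1,\dots,\Lambda_L$ from $O\setminus F$. Each of them dominates every item that remains. Call an item \emph{big} if $\|j\|>\mu$. A set that fits has fewer than $d/\mu=L$ big items.

Take the largest $t\in\{0,\dots,L\}$ for which there is a set $B_0$ of $t$ big items, disjoint from $F$ and from the layers, such that $B_0\cup\Lambda_{t+1}\cup\dots\cup\Lambda_L$ fits. The value $t=0$ qualifies and $t=L$ does not. Put
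\[
Z=B_0\cup\Lambda_{t+2}\cup\dots\cup\Lambda_L,\qquad Y_0=B_0\cup\Lambda_1\cup\dots\cup\Lambda_L,\qquad\tilde O=O\setminus(F\cup Y_0).
\]
If $j\notin F\cup Y_0$ and $Z\cup\{j\}$ fits, then $j$ is not big, by maximality of $t$. If $j\in\tilde O$, then $Z\cup\{j\}$ fits, because $Z\cup\Lambda_{t+1}$ fits and $\Lambda_{t+1}$ dominates $j$. In particular, $\tilde O$ has no big item.

Sort $\tilde O$ by decreasing $\|j\|$. Cut it into $Q$ consecutive, possibly empty, parts $\tilde O_1,\dots,\tilde O_Q$, each of value at most $1/Q+1/f\le2\gamma$. Let $\theta_\ell$ be the largest $\|j\|$ in $\tilde O_\ell\cup\dots\cup\tilde O_Q$, or $0$ if this set is empty. Let $R_\ell$ and $R'_\ell$ be two successive layers of the same set.

Finally, put $Y=Y_0\cup\bigcup_\ell(R_\ell\cup R'_\ell)$ and $O_\ell=\tilde O_\ell\setminus Y$. Then $|Y|\le(d+1)L+2dQ\le4dL$, so $v(O\cap Y)\le4dL/f=\delta$. This completes (a), and (b) was shown above. Parts (c) and (d) follow from the choice of the layers and from the sorting. \qed
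\end{proof}

\begin{proof}[Lemma \ref{lem:test}]
Suppose T3 flags the last item $j$. Then $(B'\setminus\{j\})\cup R\cup R'$ fits and $B'\cup R$ does not, so $R'$ does not dominate $j$. Suppose it flags $j'\in D$. Then $B'\cup R$ fits and $B'\cup\{j'\}$ does not, so $R$ does not dominate $j'$. By Lemma \ref{lem:root}(c), a flagged item of $O_\ell$ therefore has $\ell\le\ell(b)-1$, and $\ell(b)-1$ is its new level. Since these items start at level $Q$, the first claim follows. The second claim is immediate.

For the third, $B\cup R\cup R'$ fits because $\|R\cup R'\|\le\beta$. So the answer was given in T3. Let $k$ be a row violated by $B'\cup R\cup R'$. Then $w_k(B\cup W)\ge w_k(B')>1-\beta$. Every $j'\in D$ lies outside $B'$, and $B'\cup\{j'\}$ fits. Hence $w_{kj'}<\beta$ for all $j'\in D$. As $D$ contains a heaviest item of $S_b$ in row $k$, this row is fine. \qed
\end{proof}

\begin{proof}[Lemma \ref{lem:cover}]
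Count items outside $O$ as having value zero. Any ordering of the active items can be cut into at most $q$ intervals of value at most $1/q+1/f\le2/q$. The corresponding initial node is accurate, since \eqref{acc} is vacuous for it.

Now take an accurate node. Obtain $O'$ from $O$ by deleting $Y$, the cells $J_{c_1},\dots,J_{c_d}$, and the groups $O_{\ell(c)}$ for all cells $c$. The value lost is at most
\[
\delta+d\cdot\frac2q+q\cdot2\gamma=5\delta.
\]
By Lemma \ref{lem:test}, all items of $O'\setminus F$ are active. It remains to check the surrogate constraints.

Let $c<c_k$ and $j\in O'\cap J_c$, say $j\in O_\ell$. The level of $j$ is at least $\ell$ and at most $\ell(c+1)$. The group $O_{\ell(c+1)}$ was deleted, so $\ell<\ell(c+1)$. Lemma \ref{lem:root}(d) gives $\|j\|\ge\theta_{\ell(c+1)}$. Also, $\sum_{j\in O\setminus F}\|j\|\le d$ because $O\setminus F$ fits. Summing the upper bound in \eqref{acc} over $c<c_k$ yields
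\[
\hat w_k(O')\le(1+11\delta)+\frac\delta d\cdot d+q\gamma=1+13\delta,
\]
as required. \qed
\end{proof}

\begin{proof}[Lemma \ref{lem:progress}]
Since Step 3 is reached, Step 1 failed and no test flagged an item. We exhibit choices in Step 3 that give an accurate child. All active items satisfy $\|j\|\le\mu$.

\medskip\noindent\emph{The proposal is far from feasible.}
Suppose $\|S\|\le1+15\delta$. For any $u\ge0$ on $S$, apply Lemma \ref{lem:split} to $w_1,\dots,w_d,u$ with $t=1-16\delta$. The resulting piece $S'$ satisfies $u(S')\ge(1-16\delta)u(S)$ and
\[
\|S'\|\le(1-16\delta)(1+15\delta)+4d\mu\le1.
\]
By the minimax theorem, Step 1 would have succeeded. Hence $\|S\|>1+15\delta$.

Put $\kappa=1+14\delta$. Since $S_{c_k}=\emptyset$, \eqref{sur} and \eqref{acc} give
\begin{equation}\label{old}
w_k(S_{\le c_k})\le\hat w_k(S)+q\gamma\le\kappa\qquad(k\in[d]).
\end{equation}

\medskip\noindent\emph{Nearly filling the knapsack.}
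Let $b$ be the least index with $\|S_{\le b}\|>\kappa+b\gamma$. It exists because $\|S\|>\kappa+q\gamma$. Put $M=\kappa+(b-\frac12)\gamma$. Then
\[
1+\delta\le M\le2,\qquad\|S_{<b}\|\le M-\gamma/2,\qquad\|S_{\le b}\|>M+\gamma/2.
\]
Let $T$ be the piece of $S_{<b}$ given by Lemma \ref{lem:split} for the $d$ rows and $t=1/M$. Since $(2d+h+r)\mu\le\gamma/20$, every $A\subseteq P$ with $|A|\le h+r$ satisfies
\begin{equation}\label{base}
w_k(T\cup A)\le\frac{w_k(S_{<b})}M+\frac\gamma{20}\le1-\frac\gamma5\qquad(k\in[d]).
\end{equation}
Let $D$ be a layer of $S_b$. Put $U=S_b\setminus D$ and $\rho_k=w_k(U)$. From $\beta\le2d\mu$ and $\mu\le\gamma/(100r)$ we get
\begin{equation}\label{beta}
Cd\beta\le\gamma^2/1000.
\end{equation}
In particular, Lemma \ref{lem:test} applies to all tests with this $b$, $T$ and $D$.

\medskip\noindent\emph{Isolating a row.}
Let $\mathcal K$ be the set of fine rows with $\rho_k>0$. For $k\in\mathcal K$ and $A\subseteq P$ define
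\[
g_k(A)=\frac{1-w_k(T)-w_k(A)}{\rho_k}.
\]
This is the fraction of $U$ that would exactly fill row $k$.

Let $V^*$ be the piece of $U$ given by Lemma \ref{lem:split} for $t=1/M$. Then
\[
\|T\cup V^*\|\ge(\|S_{\le b}\|-d\mu)/M>1.
\]
Step 2 ran $\textsc{Test}(T,V^*)$, taking $A=\emptyset$ and $s=0$, and the answer must have been no. So some fine row $k_0$ satisfies
\[
w_{k_0}(T)+\rho_{k_0}/M+2d\beta>1-\beta.
\]
By \eqref{base} and \eqref{beta}, $\rho_{k_0}\ge\gamma/5-3d\beta\ge\gamma/10$. Hence $k_0\in\mathcal K$. Using also $\rho_{k_0}\le n\beta$, we obtain
\begin{equation}\label{first}
\beta\ge\frac\gamma{10n},\qquad g_{k_0}(\emptyset)\le\frac1M+\frac{30d\beta}\gamma\le\frac1M+\frac\gamma{20}.
\end{equation}

Apply Lemma \ref{lem:isolate} to obtain $G$, $H$ and a row $k\in\mathcal K$, which is fixed from now on. Put
\[
\tau=g_k(G),\qquad y=\tau\rho_k=1-w_k(T\cup G).
\]
By \eqref{base}, $y\in[\gamma/5,1]$. By \eqref{first},
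\[
0<\tau\le g_{k_0}(G)\le g_{k_0}(\emptyset)\le1/M+\gamma/20\le1.
\]

We claim that $c_k<b$. Otherwise \eqref{old} gives $w_k(S_{\le b})\le\kappa\le M-\gamma/2$, and so $\rho_k\le2$. Then \eqref{base} gives
\[
1=w_k(T\cup G)+\tau\rho_k\le\frac{w_k(S_{\le b})}M+\frac\gamma{20}+\frac\gamma{10}\le1-\frac\gamma4+\frac{3\gamma}{20}<1,
\]
a contradiction. Thus $k$ is eligible in Step 3, and $J_{c_k}\subseteq P$.

\medskip\noindent\emph{Weighing small sets.}
Let $V$ be the piece of $U$ given by Lemma \ref{lem:split} for $t=\tau$. Choose the seed by applying Lemma \ref{lem:ruler} to the fine rows on $V$. For a fine row $k'$, write $y'=\tau\rho_{k'}$. Then $y'\le w_{k'}(V)\le y'+2d\beta$, and therefore
\begin{equation}\label{marks}
|w_{k'}(V\setminus V_s)-(1-s)y'|\le\delta sy'+(C+2d)\beta\qquad(s\in[0,1]).
\end{equation}

Put $E=20C\beta/\gamma$. Fix $A\subseteq J_{c_k}\setminus H$ with $|A|\le r$, and consider $\textsc{Test}(T\cup G\cup A,V\setminus V_s)$. If it answers yes, then $w_k(A)+w_k(V\setminus V_s)\le y$. By \eqref{marks},
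\begin{equation}\label{yes}
w_k(A)\le(1+\delta)sy+E.
\end{equation}

If it answers no, some fine row $k'$ satisfies
\begin{equation}\label{blocked}
1-w_{k'}(T\cup G\cup A)<w_{k'}(V\setminus V_s)+\beta.
\end{equation}
The left side is at least $\gamma/5$. So $y'\ge\gamma/5-3d\beta\ge\gamma/10$, and $k'\in\mathcal K$. By the choice of $G$, the left side of \eqref{blocked} equals
\[
\rho_{k'}\,g_{k'}(G\cup A)\ \ge\ \rho_{k'}\,g_k(G\cup A)=y'\Big(1-\frac{w_k(A)}y\Big).
\]
By \eqref{marks}, the right side of \eqref{blocked} is at most $y'(1-(1-\delta)s)+2C\beta$. Since $y/y'\le10/\gamma$, it follows that
\begin{equation}\label{no}
w_k(A)\ge(1-\delta)sy-E.
\end{equation}
So a negative answer gives information about row $k$, whichever row caused it.

At $s=1$ the answer is yes, by \eqref{base} and $\beta\le\gamma/5$. Thus $s(A)$ exists. Apply \eqref{yes} at $s(A)$ and, if $s(A)>0$, apply \eqref{no} at $s(A)-1/p$. As $y/p\le\rho_k/p\le\beta\le E$, we obtain
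\begin{equation}\label{measure}
|w_k(A)-y\,s(A)|\le\delta y\,s(A)+2E.
\end{equation}

\medskip\noindent\emph{From small sets to all sets.}
Round $y$ up to a multiple $\hat y$ of $\delta\gamma/5$, so that $y\le\hat y\le(1+\delta)y$. By \eqref{beta} and \eqref{first}, $1/n\le E\le\gamma/50$. Round $E$ up to a multiple $\hat E$ of $1/n$, so that $\hat E\le2E\le\gamma/25$. Both values are enumerated in Step 3. By \eqref{measure}, the restriction of $w_k$ to $J_{c_k}\setminus H$ solves \eqref{LP}. Hence Step 3 finds some solution $\omega$ and creates a child.

Any two solutions $\omega',\omega''$ of \eqref{LP} satisfy, for $|A|\le r$,
\[
\omega'(A)\le\frac{1+2\delta}{1-2\delta}\big(\omega''(A)+2\hat E\big)+2\hat E\le(1+5\delta)\omega''(A)+5\hat E.
\]
Splitting an arbitrary $A\subseteq J_{c_k}\setminus H$ into sets of size at most $r$ gives
\begin{equation}\label{two}
\omega'(A)\le(1+5\delta)\omega''(A)+5\hat E(|A|/r+1).
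\end{equation}

Let $A\subseteq J_{c_k}$. The child has $\hat w_{kj}=0$ for $j\in J_{c_k}\cap H$. Apply \eqref{two} to $A\setminus H$ with $(\omega',\omega'')=(w_k,\omega)$. By \eqref{child},
\[
w_k(A)\le\hat w_k(A)+5\hat E+h\mu\le\hat w_k(A)+\gamma.
\]
Apply it again with $(\omega',\omega'')=(\omega,w_k)$. Since $\delta\le1/25$,
\[
\hat w_k(A)\le(1+11\delta)w_k(A)+11\hat E|A|/r+6\hat E.
\]
Here $6\hat E\le\gamma$. Moreover, $b\ge c_k+1$ gives
\[
\frac{11\hat E}r\le\frac{880\,Cd\,\theta_{\ell(b)}}{\gamma r}\le\frac\delta d\,\theta_{\ell(b)}\le\frac\delta d\,\theta_{\ell(c_k+1)}.
\]
So \eqref{acc} holds for the newly measured cell. The cells and all other weights are unchanged, and the child is accurate. \qed
\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Theorem \ref{thm:refine}]
Property (ii) holds by construction.

For (i), fix $O$ and $v$, scaled so that $v(O)\in\{0,1\}$, and take the root of Lemma \ref{lem:root}. By Lemma \ref{lem:cover}, the list initially contains an accurate node. Such a node can disappear in two ways. If its root is reset, Lemma \ref{lem:cover} provides a new one. If it is removed in Step 3, Lemma \ref{lem:progress} does. So an accurate node is always present, and Lemma \ref{lem:cover} gives (i). The procedure never uses $O$ or $v$, so this holds for all their choices simultaneously.

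For (iii), call a quantity \emph{bounded} if it is at most $n^{(d/\delta)^{O(1)}}$. The numbers of roots, of initial nodes per root and of children per node are bounded. Each reset lowers a level, so a root is reset at most $nQ$ times. Between resets, its nodes form a forest of depth at most $dq$, since each child advances one pointer. Hence the total number of nodes ever created is bounded. Every update removes a node, so the number of updates is bounded.

One execution of \textsc{Refine} runs a bounded number of tests, each with $O(n+d)$ calls. It also solves a bounded number of linear programs with rational data of bounded encoding length. These data involve neither the hidden weights nor earlier surrogate weights. This bounds the time and the encoding length of the list. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
Let $N_0$ be the bound in Theorem \ref{thm:refine}(iii). Every iteration of Algorithm \ref{alg} except the last updates a list. So there are at most $mN_0+1$ iterations, each with one solver call and at most $N_0$ calls per oracle. Including the initialization, $N=3N_0^2$ suffices.

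Let $\boldsymbol x^*$ be optimal. Choose $\boldsymbol v\ge0$ with $\boldsymbol v\cdot\boldsymbol x^*=z^*$ and $\boldsymbol v\cdot\boldsymbol x'\le z(\boldsymbol x')$ for all $\boldsymbol x'$. Apply Theorem \ref{thm:refine}(i) in each block. The resulting subsets form a member of $X$, by downward closure. Thus the optimum of \eqref{SP} is at least $(1-5\delta)z^*$, and $U\!B\ge z^*$ in every iteration.

Let $\boldsymbol x$ be the last proposal. Every combination of sets from the repairs is feasible for \eqref{P}. Draw one set from each repair, and use a non-negative linear function that is at most $z$ and agrees with it at $\boldsymbol x$. This shows that the expected objective value is at least $(1-16\delta)z(\boldsymbol x)$. Therefore
\[
z(\hat{\boldsymbol x})\ge(1-16\delta)(1-5\delta)\,\alpha\cdot U\!B\ge(1-\epsilon)\,\alpha\cdot U\!B.
\]
Choosing $\hat{\boldsymbol x}$ requires no oracle calls. If $z$ is linear or $m=1$, it is done by scanning each support separately. \qed
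\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Theorem \ref{thm:lower}]
(a) Put $t=\lceil(1-\epsilon)d\rceil$. Partition $[n]$ into classes $I_1,\dots,I_d$ of size $n/d$. Let $R$ contain one item from each class, chosen uniformly and independently. Row $k$, before division by $2d$, is
\[
d\,|S\cap I_k|+(d-t+1)\,|(S\cap I_k)\setminus R|+|S|\le2d.
\]
Two items from $I_k$ violate row $k$. Now let $S$ have at most one item per class. If $S$ contains an item of $I_k\setminus R$, row $k$ reads $|S|\le t-1$. Otherwise row $k$ holds. Hence such an $S$ is feasible exactly when $|S|<t$ or $S\subseteq R$.

So $z^*=d$, and the algorithm must query a subset of $R$ with at least $t$ items. Until it does, the answers do not depend on $R$. A fixed query succeeds with probability at most $(d/n)^t$. Fixing the algorithm's random bits and applying a union bound proves the claim.

(b) Let $t=n/2$, and let $X$ consist of the empty set and all $t$-sets. Give weight $1/t$ to the items of a hidden $t$-set $R$ and weight $1/(t-1)$ to the others. The knapsack constraint is satisfied exactly by $R$ and by the sets with fewer than $t$ items. An adversary declares $R$ to be the last $t$-set queried. \qed
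\end{proof}

\begin{proof}[Proposition \ref{prop:learn}]
Run the algorithm on $K=\{S:|S|\le t\}$. For a $t$-set $R$, let $K_R=\{S\in K:|S\cap R|\le t/2\}$. A query $S$ distinguishes these instances only if $|S|\le t$ and $|S\cap R|>t/2$. For uniform $R$, this has probability at most $2^t(t/n)^{t/2}=2^{-t}$.

If fewer than $2^t$ calls are made, some $R$ gives identical answers, and hence the same family $\mathcal F$. Since $R\in K$, some $S\in\mathcal F$ satisfies $S\subseteq R$ and $|S|\ge3t/4$. Correctness on $K_R$ then requires a subset of $R$ that lies in $K_R$ and has at least $9t/16>t/2$ items. This is impossible. \qed
\end{proof}

\end{document}
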